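# THE MINIMAX RATE FOR QUANTILES IN LOCATION-SCALE PANELS WITH THREE OR MORE PERIODS

Claude

*Autonomous unpublished manuscript*

We study a panel of $n$ units and $T$ periods in which every unit has its own location and scale, and the i.i.d. errors have an unknown distribution. Suppose that the locations and log-scales are bounded, and that the errors have an exponential moment and an $r$-Hölder distribution function, $r\ge1$. For all $n\ge2$ and $T\ge3$, the minimax $L^1$ risk for the error quantile function, over a compact range of quantile indexes, is of order
$$
\left\{\frac{\log\big(1+\sqrt{(\log n)/T}\big)}{\log n}\right\}^{r}+\frac1{\sqrt{nT}} .
$$
The same holds for the average conditional quantile function. An explicit estimator with noncrossing quantiles attains this rate. For $r>1$, the rate $(nT)^{-1/2}$ is attainable if and only if $n=O(T^{r-1}\log^rT)$. For fixed $T$, the rate for the error quantiles is unchanged when location and scale are unit-specific Lipschitz functions of covariates, provided that enough units have nearly constant covariates.

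## 1. INTRODUCTION

A location-scale model turns quantile regression into mean regression. Fang, Li, and Yan (2021), hereafter FLY, make this point for the model $Y=m_0(X)+\sigma_0(X)\epsilon$. They normalize $\epsilon$ to have mean zero and variance one, estimate $m_0$ and $\sigma_0$ by smoothing, and use the quantiles of the residuals for $Q_\epsilon$, the quantile function of $\epsilon$. Their theory rests on the fact that $Q_\epsilon$ is estimated so well that it can be treated as known (their Remark 4.3). They leave panel data as a topic for future work.

The simplest panel version of their model is
$$
Y_{it}=m_i+\sigma_i\epsilon_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T, \tag{1}
$$
where $m_i$ and $\sigma_i$ are incidental parameters in the sense of Neyman and Scott (1948). It is also the cross-sectional model with $n$ covariate values, each observed $T$ times, and no smoothness in $m_0$ or $\sigma_0$. The conditional quantiles and their average are
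$$
q_{\tau,i}=m_i+\sigma_iQ_\epsilon(\tau),\qquad \bar q_\tau=\bar m+\bar\sigma Q_\epsilon(\tau), \tag{2}
$$
where bars denote averages over units. Now $Q_\epsilon$ is the difficult ingredient. Errors in the estimated effects do not average out of the residual quantiles, which are in general inconsistent when $T$ is fixed.

One part of the literature lets $T$ grow. Machado and Santos Silva (2019) estimate a linear location-scale panel model by moments and obtain a centered normal limit when $n=o(T)$. Jochmans and Weidner (2024) remove the leading bias from the distribution of estimated effects. Arellano, Higgins, and Weidner (2026) and Chiang and Wu (2026) are recent large-$T$ treatments of fixed-effects quantile regression.

Another part keeps $T$ fixed. With a common scale, the lemma of Kotlarski (1967) leads to deconvolution estimators (Horowitz and Markatou, 1996; Li and Vuong, 1998; see also Evdokimov and White, 2012). With heterogeneous scales, Ho (2026) estimates $q_{\tau,i}$ by empirical Bayes under normal errors. Kagan, Linnik, and Rao (1973) discuss the recovery of a distribution from many small samples, and Krasnokutskaya (2012) identifies an auction model with additive and multiplicative heterogeneity. We know of no optimal rate for $Q_\epsilon$ in model (1), for either fixed or growing $T$.

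In this paper, we find that rate for all $n\ge2$ and $T\ge3$. We assume bounded locations and log-scales, and errors with an exponential moment and an $r$-Hölder cumulative distribution function (CDF). Define
$$
\lambda_{n,T}=\frac{\log n}{\log\big(1+\sqrt{(\log n)/T}\big)}. \tag{3}
$$
Theorem 3.1 shows that the minimax $L^1$ risk for $Q_\epsilon$, and for $\bar q$, is of order $\lambda_{n,T}^{-r}+(nT)^{-1/2}$. Three conclusions follow.

- Three periods give the rate $(\log\log n/\log n)^r$. This is also the best rate with $(\log n)^{0.99}$ periods, even if the scale is common to all units.
- For $T\ge\log n$, the rate is $(T\log n)^{-r/2}+(nT)^{-1/2}$. For $Q_\epsilon$, this remains true with unrestricted effects and only four moments.
- For $r>1$, the rate available with known effects is attainable exactly when $n=O(T^{r-1}\log^rT)$. With two bounded derivatives, as in FLY, the boundary is $n\asymp T\log^2T$. No bias correction can move it.

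We approximate a nonsmooth function of the effects by a polynomial and estimate the polynomial without bias. This device, and the dual use of moment-matching priors, come from Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). Both extremes of (3) have precedents in the estimation of a mixing distribution with a *known* kernel. Wu and Yang (2020) obtain $\log\log n/\log n$ for Gaussian mixtures, and Vinayak, Kong, Valiant, and Kakade (2019) obtain $(T\log n)^{-1/2}$ for binomial mixtures. Here the kernel is unknown and is itself the target. We use the normalization of FLY to derive a recursion that yields unbiased estimators of $m_i^j\sigma_i^{2k}$, and we show that estimating its coefficients does not affect the rate.

Section 2 constructs the estimator and Section 3 states the minimax theorem. Section 4 treats inference, Section 5 adds covariates, and Section 6 concludes. All proofs are in the Appendix.

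## 2. METHODOLOGY

Let $F$ be the CDF of $\epsilon$ and let $\mathcal T=[\underline\tau,\bar\tau]$, with $0<\underline\tau<\bar\tau<1$. Suppose that $|m_i|\le L$ and $1/L\le\sigma_i\le L$. Then $u_i=(m_i,\sigma_i^2)$ lies in the smaller of the rectangles
$$
\mathcal R_0=[-L,L]\times[L^{-2},L^2],\qquad \mathcal R=[-2L,2L]\times[(2L)^{-2},(2L)^2].
$$
Take $K=\lceil c_0\lambda_{n,T}\rceil$ for a small constant $c_0>0$.

For a bounded function $h(a,v)$ on $\mathcal R$, let $J_Kh$ be its de la Vallée Poussin mean. That is, expand $h$ in products of Chebyshev polynomials on $\mathcal R$ and multiply the coefficient with index $(j,k)$ by $w(j/K')w(k/K')$, where $K'=\lceil K/2\rceil$ and $w(z)=\min\{1,(2-z)_+\}$. The result is a polynomial of degree at most $K$ in each variable.

**Step 1.** We construct estimators $\hat V_{i,jk}$ of $m_i^j\sigma_i^{2k}$ for $0\le j,k\le K$.

*Long panels,* $T\ge\max\{4,\log n\}$. Let $p=\lfloor T/4\rfloor$, so that $K\le p$ if $c_0\le0.09$. Let $U_j$ denote the average of all products of $j$ distinct arguments, with $U_0=1$. Set $S_{il}=(Y_{i,p+2l-1}-Y_{i,p+2l})^2/2$ and
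$$
\hat V_{i,jk}=U_j(Y_{i1},\dots,Y_{ip})\,U_k(S_{i1},\dots,S_{ip}).
$$
Periods $t>3p$ are held out.

*Short panels,* all other cases. Here $K$ may be far larger than $T$, so high powers must be extracted from a single pair of observations. Let
$$
p=\min\{K,\lfloor(T-1)/2\rfloor\},\qquad d=\lceil K/p\rceil .
$$
Let $\bar E$ denote expectation for a unit drawn uniformly from the $n$ units, and drop the unit index. Write
$$
\Delta=|Y_1-Y_2|,\qquad \langle Z\rangle_k=\bar E[Z\Delta^k]/\bar E[\Delta^k].
$$
For $j\ge1$, $k\ge0$, and $j+k\le3d$, define recursively in $j$
$$
\begin{aligned}
\mu_{j,k}&=\langle Y_3Y_1^{j-1}\rangle_k-\sum_{l=1}^{j-1}\binom{j-1}{l}\gamma_{l,k}\,\mu_{j-l,k+l},\\
\gamma_{j,k}&=\langle Y_1^{j}\rangle_k-\mu_{j,k}-\sum_{l=1}^{j-1}\binom{j}{l}\gamma_{l,k}\,\mu_{j-l,k+l}.
\end{aligned}\tag{4}
$$
For $j,k\ge0$ with $j+k\le3d$, define
$$
W_{j,k}(y_1,y_2)=\frac{y_1^j|y_1-y_2|^k}{\bar E[\Delta^k]}-\sum_{l=1}^j\binom jl\gamma_{l,k}W_{j-l,k+l}(y_1,y_2). \tag{5}
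$$
For $0\le k\le d$, define
$$
\beta_{2k}=\prod_{l=0}^{k-1}\big(\langle Y_3^2\rangle_{2l}-\mu_{2,2l}\big). \tag{6}
$$
Given $j,k\le K$, write $j=j_1+\dots+j_p$ and $k=k_1+\dots+k_p$ with all parts in $\{0,\dots,d\}$, by any fixed rule. Set
$$
V_{i,jk}=\prod_{l=1}^p\beta_{2k_l}W_{j_l,2k_l}(Y_{i,2l-1},Y_{i,2l}). \tag{7}
$$
Lemma A.2 shows that $V_{i,jk}$ is exactly unbiased. The estimator $\hat V_{i,jk}$ replaces $\bar E$ by the sample mean over units throughout. Periods $t>2p$ are held out from (7).

**Step 2.** For a polynomial $P=\sum p_{jk}a^jv^k$, write $\hat V_i[P]=\sum p_{jk}\hat V_{i,jk}$. Let $G_i$ be the empirical CDF of the held-out observations of unit $i$, and set
$$
h_{i,x}(a,v)=G_i(a+x\sqrt v),\qquad \Xi_i(x)=\hat V_i[J_Kh_{i,x}].
$$
Let $\hat F(x)$ be $n^{-1}\sum_i\Xi_i(x)$, truncated to $[0,1]$. Let $\hat\sigma$ be $n^{-1}\sum_i\hat V_i[J_K\sqrt v]$, truncated to $[1/L,L]$. With $x_0=2\min\{\underline\tau,1-\bar\tau\}^{-1/2}$ and $\bar Y$ the grand mean, the estimators are
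$$
\hat Q_\epsilon(\tau)=-x_0+\int_{-x_0}^{x_0}\mathbf 1\{\hat F(x)<\tau\}\,dx,\qquad \hat q_\tau=\bar Y+\hat\sigma\hat Q_\epsilon(\tau). \tag{8}
$$

**Remark 2.1.** Evaluating $h_{i,x}$ at the within-unit mean and variance would give a residual empirical CDF of the kind used by FLY. Step 2 is a debiased version of it. The integral in (8) is the rearrangement of Dette and Volgushev (2008) and Chernozhukov, Fernández-Val, and Galichon (2010). It makes both estimators monotone in $\tau$.

**Remark 2.2.** As in Kotlarski's argument, (4) compares two measurements of the location. Only $Y_3$ has an error that is independent of $\Delta$. The recursion uses odd powers of $\Delta$, but it never needs the odd moments of the scale, which are absorbed in $\gamma_{j,k}$.

## 3. ASYMPTOTIC THEORY

For $s>0$, let $\|\cdot\|_{C^s}$ be the Hölder norm. It bounds the derivatives of order up to $\lceil s\rceil-1$, and the Hölder constant of the highest ones with exponent $s-\lceil s\rceil+1$. In particular, $C^1$ means bounded and Lipschitz. Fix $r\ge1$ and $L$.

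**Assumption 3.1.** The errors $\epsilon_{it}$ are i.i.d. with mean zero and variance one, and $\|F\|_{C^r}\le L$.

**Assumption 3.2.** The effects are nonrandom, with $|m_i|\le L$ and $1/L\le\sigma_i\le L$.

**Assumption 3.3.** $E[\exp(|\epsilon|/L)]\le L$.

FLY's smoothness condition on $F$ corresponds to $r=2$, and their location and scale functions satisfy Assumption 3.2. Assumption 3.3 is stronger than their moment condition. We impose no symmetry and no lower bound on the density or on the characteristic function. Random effects that are independent of the errors are covered by conditioning.

The loss is $\ell(Q,Q')=\int_{\mathcal T}|Q(\tau)-Q'(\tau)|\,d\tau$. Constants $c$ and $C$ depend only on $(r,L,\mathcal T)$ and may change from line to line.

**THEOREM 3.1.** *Let $r\ge1$, and let $L$ be large enough, depending on $r$. For all $n\ge2$ and $T\ge3$,*
$$
c\{\lambda_{n,T}^{-r}+(nT)^{-1/2}\}\le\inf_{\tilde Q}\sup E\,\ell(\tilde Q,Q_\epsilon)\le C\{\lambda_{n,T}^{-r}+(nT)^{-1/2}\}.
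$$
*The infimum is over all estimators, and the supremum is over all $F$ and $(m_i,\sigma_i)_{i\le n}$ satisfying Assumptions 3.1–3.3. The same bounds hold for $\bar q$. The estimators (8) attain them if $c_0$ is a sufficiently small constant. The lower bounds remain valid when $\sigma_1=\dots=\sigma_n$ is imposed.*

**COROLLARY 3.1.** *In Theorem 3.1, let $r>1$. Along any sequence of pairs $(n,T)$, the minimax risk is $O((nT)^{-1/2})$ if and only if $n=O(T^{r-1}\log^rT)$.*

The next two results examine the assumptions. In long panels, the bounds on the effects and the exponential moment can be dropped.

**THEOREM 3.2.** *Let $n\ge2$ and $T\ge\max\{3,\log n\}$, with $r$ and $L$ as in Theorem 3.1. Impose Assumption 3.1 and $E[\epsilon^4]\le L$, and let $m_i\in\mathbf R$ and $\sigma_i>0$ be unrestricted. Then the minimax risk for $Q_\epsilon$ is of order $(T\log n)^{-r/2}+(nT)^{-1/2}$.*

The restriction $T\ge3$ cannot be dropped from Theorem 3.1.

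**PROPOSITION 3.1.** *Let $T=2$ and $r=1$, and let $L$ be large enough. Under Assumptions 3.1–3.3, the minimax risk for $Q_\epsilon$ is bounded away from zero, uniformly in $n$.*

**Remark 3.1.** The proof of the upper bound also applies to $n^{-1}\sum_iw_iq_{\tau,i}$ for known weights $|w_i|\le1$. Insert the weights in $\bar Y$ and $\hat\sigma$, and truncate the latter to $[-L,L]$. This covers differences in average quantiles between two groups that each contain a fixed share of the units.

## 4. INFERENCE IN LONG PANELS

Strictly inside the boundary of Corollary 3.1, the estimator has the expansion that Akritas and Van Keilegom (2001) obtained for smooth cross-sectional models, here under the mean-variance normalization. To use all periods equally, let $\tilde\Xi_i(x)$ be the average of $\Xi_i(x)$ over all orderings of the periods. With $f=F'$, define
$$
\psi_x(\epsilon)=\mathbf 1\{\epsilon\le x\}-F(x)+f(x)\{\epsilon+x(\epsilon^2-1)/2\}.
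$$

**THEOREM 4.1.** *Let Assumptions 3.1–3.3 hold with $r>1$ and $F$ fixed, and let $c_0$ be sufficiently small. Suppose that $n,T\to\infty$ with $n=o(T^{r-1}\log^rT)$. Then, for each $|x|\le x_0$,*
$$
\frac1n\sum_{i=1}^n\tilde\Xi_i(x)-F(x)=\frac1{nT}\sum_{i=1}^n\sum_{t=1}^T\psi_x(\epsilon_{it})+o_p\big((nT)^{-1/2}\big).
$$
*If $E[\psi_x^2]>0$, the ordinary $t$-statistic for the mean $F(x)$, computed from $\tilde\Xi_1(x),\dots,\tilde\Xi_n(x)$, is asymptotically standard normal.*

Inverting the test of $F(x)=\tau$ gives a confidence set for $Q_\epsilon(\tau)$, provided that $E[\psi_x^2]>0$ at $x=Q_\epsilon(\tau)$.

## 5. TIME-VARYING COVARIATES

We now give every unit its own copy of the model of FLY:
$$
Y_{it}=m_i(X_{it})+\sigma_i(X_{it})\epsilon_{it}. \tag{9}
$$
This includes the model of Machado and Santos Silva (2019) with bounded covariates and effects. Following Graham and Powell (2012), we use the units whose covariates barely move.

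**Assumption 5.1.** (i) The functions $m_i$ and $\sigma_i$ are $L$-Lipschitz, with $|m_i|\le L$ and $1/L\le\sigma_i\le L$. They may be random and may depend on the covariates. (ii) The errors are independent of all covariates and all these functions. (iii) The vectors $(X_{i1},\dots,X_{iT})$ are i.i.d., and for some $\alpha>0$ and all $\delta\in(0,1]$,
$$
P\Big(\max_{t=1,2}|X_{it}-X_{i3}|\le\delta\Big)\ge\delta^\alpha/L .
$$

For large $L$, part (iii) holds if a positive fraction of units have constant covariates. It also holds if $(X_{i1},X_{i2},X_{i3})$ has a density bounded away from zero near a point $(x,x,x)$.

**THEOREM 5.1.** *Fix $T\ge3$, and let $r$ and $L$ be as in Theorem 3.1. In model (9), under Assumptions 3.1, 3.3, and 5.1, the minimax risk for $Q_\epsilon$ is of order $(\log\log n/\log n)^r$ as $n\to\infty$. The constants may also depend on $\alpha$ and $T$.*

## 6. CONCLUSION

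For bounded effects and errors with an exponential moment, we have determined how well quantiles can be estimated in a location-scale panel with at least three periods. The rate changes form at $T\approx\log n$. For $r>1$, it becomes parametric at $n\approx T^{r-1}\log^rT$.

These are worst-case rates, and we have not optimized the constants or studied finite-sample performance. The sharp rate in short panels with heavy-tailed errors or unbounded effects remains open. So does the rate in model (9) when $T$ grows.

## APPENDIX

### A. Some Useful Lemmas

Lemmas A.1–A.4 hold for any integer $K\ge1$ (with $K\le p$ in Lemma A.4), and their constants do not depend on $c_0$. Write $\|\cdot\|$ for the supremum norm on $\mathcal R$. For $|x|\le x_0$, set
$$
h^0_{i,x}(a,v)=E[h_{i,x}(a,v)]=F\big((a+x\sqrt v-m_i)/\sigma_i\big).
$$
Then $\|h^0_{i,x}\|_{C^r}\le C$ on $\mathcal R$ and $h^0_{i,x}(u_i)=F(x)$.

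**LEMMA A.1.** *The following bounds hold, with constants that may depend on $s$.*

(i) $\|J_Kh\|\le9\|h\|$, *and* $\|J_Kh-h\|\le CK^{-s}\|h\|_{C^s}$ *for* $s>0$.

(ii) *The absolute values of the monomial coefficients of $J_Kh$ sum to at most $C^K\|h\|$.*

(iii) *On $\mathcal R_0$, $|\partial^\nu J_Kh|\le(CK)^{|\nu|}K^{-s}\|h\|_{C^s}$ for every multi-index with $|\nu|\ge s+1/2$.*

(iv) *On $\mathcal R_0$, $|\nabla J_Kh|\le C\|h\|_{C^1}$, and $|\nabla J_Kh-\nabla h|\le CK^{1-s}\|h\|_{C^s}$ for $s>1$.*

**Proof.** Map $\mathcal R$ affinely onto $[-1,1]^2$ and substitute cosines. In each angle, $J_K$ is convolution with a kernel of $L^1$ norm at most 3 that reproduces degrees up to $K'$. By Jackson's theorem, $h$ is within $CK^{-s}\|h\|_{C^s}$ of a polynomial of degree $K'$ in each variable. This proves (i). See DeVore and Lorentz (1993) for these facts and for the next one.

A polynomial of degree $K$ that is bounded by one on $[-1,1]$ is bounded at $z\in\mathbf C$ by $|z+\sqrt{z^2-1}|^K$, using the branch of modulus at least one. Apply this in each variable to a polynomial $P$ of degree at most $K$ in each variable. Cauchy's estimate on the unit polydisc gives (ii). Near $\mathcal R_0$, the bound reads $|P(z)|\le e^{CK|\operatorname{Im}z|}\|P\|$. Cauchy's estimate with radii $c\nu_1/K$ and $c\nu_2/K$ then gives
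$$
|\partial^\nu P|\le(CK)^{|\nu|}\|P\|\quad\text{on }\mathcal R_0. \tag{A.1}
$$

For (iii), let $K_l=\lceil2^{-l}K\rceil$. Write $J_Kh$ as $J_1h$ plus the sum of the differences $J_{K_l}h-J_{K_{l+1}}h$. Each difference has degree at most $K_l$ and norm at most $CK_l^{-s}\|h\|_{C^s}$. Apply (A.1) and sum the geometric series. Telescoping along $2^lK$ instead gives the second part of (iv). The first part holds because $J_K$ commutes with differentiation in the angles, whose sines are bounded away from zero on $\mathcal R_0$. □

**LEMMA A.2.** *Under Assumptions 3.1–3.3, $E[V_{i,jk}]=m_i^j\sigma_i^{2k}$ for every unit $i$.*

**Proof.** Let $D=|\epsilon_1-\epsilon_2|$, so that $\Delta=\sigma D$, and let $b_k=\bar E[\sigma^k]$. We claim that
$$
\mu_{j,k}=\frac{\bar E[m^j\sigma^k]}{b_k},\qquad \gamma_{j,k}=\frac{b_{k+j}\,E[\epsilon_1^jD^k]}{b_k\,E[D^k]}. \tag{A.2}
$$
Temporarily take (A.2) as the definition, so that $\mu_{0,k}=\gamma_{0,k}=1$. Independence of the effects and the errors under $\bar E$ gives
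$$
\langle m^j(\sigma\epsilon_1)^l\rangle_k=\gamma_{l,k}\,\mu_{j,k+l}.
$$
Since $\epsilon_3$ has mean zero and is independent of $(m,\sigma,\epsilon_1,\epsilon_2)$, we also have $\langle Y_3Y_1^{j-1}\rangle_k=\langle mY_1^{j-1}\rangle_k$. Expanding the powers of $Y_1=m+\sigma\epsilon_1$ shows that the quantities (A.2) satisfy (4). That recursion has a unique solution, which proves the claim.

Since $\epsilon_3$ has variance one, $\langle Y_3^2\rangle_k=\mu_{2,k}+b_{k+2}/b_k$. Hence $\beta_{2k}=b_{2k}$. Finally, for a given unit $i$,
$$
\frac{E[Y_{i1}^j|Y_{i1}-Y_{i2}|^k]}{\bar E[\Delta^k]}=\sum_{l=0}^j\binom jl\gamma_{l,k}\frac{m_i^{j-l}\sigma_i^{k+l}}{b_{k+l}}.
$$
Induction on $j$ in (5) gives $E[W_{j,k}(Y_{i1},Y_{i2})]=m_i^j\sigma_i^k/b_k$. The factors in (7) are independent, and the lemma follows. □

**LEMMA A.3.** *Under Assumptions 3.1–3.3, the short-panel estimators satisfy, for $|x|\le x_0$,*
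$$
E|\hat F(x)-F(x)|+E|\hat\sigma-\bar\sigma|\le CK^{-r}+(Cd)^{Cpd}\,n^{-1/4}.
$$

**Proof.** Let $H$ denote a generic quantity of the form $(Cd)^{Cd}$ with $C\ge2$.

*Size of the inputs.* The inputs to (4)–(6) are the reciprocals $1/\bar E[\Delta^k]$ and the weighted moments $\langle\cdot\rangle_k$. The $L^z$ norm of $Y_{it}$ is at most $Cz$ for $z\ge1$. By Hölder's inequality, $E[D]\ge(E[D^2])^{3/2}/(E[D^4])^{1/2}\ge c$, so $\bar E[\Delta^k]\ge c^k$. Consequently $\langle|Y_t|^{3d}\rangle_k\le(Cd^2)^{3d}$ for $k\le3d$. By Hölder's inequality again, a weighted moment of degree $j\le3d$ is at most $(Cd^2)^j$ in absolute value.

*Stability of the recursion.* Let each input vary in the complex disc of radius one around its true value. The weighted moments of degree $j\ge1$ are then bounded by $\Lambda^j$, with $\Lambda=Cd^2$. The reciprocals are bounded by $C^d$. Put
$$
x_j=\max_{k\le3d-j}\max\{|\mu_{j,k}|,|\gamma_{j,k}|\}/j! .
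$$
By (4), $x_j\le2\Lambda^j+2\sum_{l=1}^{j-1}x_lx_{j-l}$. With $z=1/(32\Lambda)$, the sums $\Sigma_J=\sum_{j=1}^Jx_jz^j$ therefore satisfy $\Sigma_J\le2/31+2\Sigma_{J-1}^2$. By induction, $\Sigma_J\le1/4$.

Regard $W_{j,k}$ as a polynomial in $y_1$ and $|y_1-y_2|$. Let $j!\,w_j$ be the largest, over $k\le 3d-j$, of the sum of its absolute coefficients. By (5), $w_j\le C^d+\sum_{l=1}^jx_lw_{j-l}$, so $w_jz^j\le2C^d$ by induction. By (6), $|\beta_{2k}|\le(C\Lambda^2)^d$.

Thus every coefficient of $\beta_{2k}W_{j,2k}$, $j,k\le d$, is a polynomial in the inputs that is bounded by $H$ on the polydisc. By the Schwarz lemma, changing all inputs by at most $\eta\le1$ changes each coefficient by at most $2H\eta$.

*Estimated coefficients.* There are $O(d^2)$ raw sample moments, and each has expected absolute error at most $Hn^{-1/2}$. Let $\varepsilon=n^{-1/4}$ and let $\mathcal E$ be the event that all these errors are at most $\varepsilon$. Then $P(\mathcal E^c)\le H\varepsilon$. Because the estimators are truncated, we may assume that $H\varepsilon$ is small. On $\mathcal E$, the inputs, and hence the coefficients, have errors at most $H\varepsilon$. Put
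$$
\Gamma_i=\prod_{l=1}^p(1+|Y_{i,2l-1}|+|Y_{i,2l}|)^{3d},
$$
so that $E[\Gamma_i^2]\le H^p$. Then $|V_{i,jk}|\le H^p\Gamma_i$, and on $\mathcal E$,
$$
|\hat V_{i,jk}-V_{i,jk}|\le\varepsilon H^p\Gamma_i .
$$
This bound is pathwise, so dependence between the estimated coefficients and the data does not matter.

*Conclusion.* Since $K\le pd$, Lemma A.1(ii) shows that replacing $\hat V_i$ by $V_i$ changes $\hat F(x)$ by at most $\varepsilon H^p$ in mean. The variables $V_i[J_Kh_{i,x}]$ are independent across units, with variances at most $H^p$. The held-out periods are independent of (7). So, by Lemmas A.2 and A.1(i),
$$
E\,V_i[J_Kh_{i,x}]=J_Kh^0_{i,x}(u_i)=F(x)+O(K^{-r}).
$$
This proves the bound for $\hat F$. The same argument with $\sqrt v$ in place of $h_{i,x}$ proves it for $\hat\sigma$. □

**LEMMA A.4.** *Let Assumptions 3.1 and 3.2 hold, with $E[\epsilon^4]\le C$, $K\le p=\lfloor T/4\rfloor$, and $s=\min\{r,3/2\}$. For $|x|\le x_0$, the long-panel construction satisfies*
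$$
\Xi_i(x)=J_Kh^0_{i,x}(u_i)+Z_i+R_i ,
$$
*where $Z_i$ and $R_i$ have mean zero and*
$$
E[Z_i^2]\le C/T,\qquad E[R_i^2]\le Ce^{CK^2/T}\{K^{-2s}+(KT)^{-1}\}.
$$
*The same holds for $\hat V_i[J_K\sqrt v]$, with $\sqrt v$ in place of $h^0_{i,x}$.*

**Proof.** Drop the indexes $i$ and $x$. The identity $U_j(y+a)=\sum_l\binom jla^{j-l}U_l(y)$ gives, for every polynomial $P$ of degree at most $K$ in each variable,
$$
\hat V[P]=\sum_\nu\frac{\partial^\nu P(u)}{\nu!}M_\nu,\qquad M_\nu=U_{\nu_1}(Y-m)\,U_{\nu_2}(S-\sigma^2).
$$
The $M_\nu$ are orthogonal and independent of the held-out periods. Since $\binom pj\ge(p/e)^j/j!$, we have $E[M_\nu^2]\le\nu!\,(C/T)^{|\nu|}$.

Let $\zeta=h-h^0$. At least $T/4$ periods are held out and $F$ is Lipschitz. Hence, for $u',u''\in\mathcal R$,
$$
E[\zeta(u')^2]\le C/T,\qquad E[\{\zeta(u')-\zeta(u'')\}^2]\le C|u'-u''|/T .
$$
For any random variable $\xi$ with $E[\xi^2]\le1$, the function $E[\xi\zeta(\cdot)]$ therefore has $C^{1/2}$ norm at most $CT^{-1/2}$. Apply Lemma A.1 to this function and take the supremum over $\xi$. For $|\nu|\ge1$, this gives
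$$
E[\{J_K\zeta(u)-\zeta(u)\}^2]\le\frac C{KT},\qquad E[\{\partial^\nu J_K\zeta(u)\}^2]\le\frac{(CK)^{2|\nu|}}{KT}. \tag{A.3}
$$
Define
$$
Z=J_K\zeta(u)+\sum_{|\nu|=1}\partial^\nu J_Kh^0(u)\,M_\nu .
$$
By (A.3) and Lemma A.1(iv), $E[Z^2]\le C/T$. The remainder $R$ consists of the terms with $|\nu|\ge2$ from $h^0$ and those with $|\nu|\ge1$ from $\zeta$. By orthogonality, Lemma A.1(iii), and (A.3),
$$
E[R^2]\le C\{K^{-2s}+(KT)^{-1}\}\sum_\nu\frac{(CK^2/T)^{|\nu|}}{\nu!},
$$
which is the stated bound. For $\sqrt v$, take $\zeta=0$. □

Let $\varphi$ and $\Phi$ be the standard normal density and CDF. For $0<\eta\le1/2$ and $\omega\ge1$, put
$$
g_\theta(x)=\varphi(x)\{1+\eta\cos(\omega x+\theta)\},\qquad z_\theta=\int g_\theta=1+\eta e^{-\omega^2/2}\cos\theta .
$$
Let $B$ be binomial with parameters $k\ge1$ and $1/2$. Under $P_0$, draw $m$ as $\pi B/\omega$ conditional on $B$ being even, and let $Y_t=m+\xi_t$, $t\le T$, with independent errors $\xi_t$ of density $g_0/z_0$. Under $P_1$, condition on $B$ being odd and use $g_\pi/z_\pi$. Let $p_0$ and $p_1$ be the densities of $(Y_1,\dots,Y_T)$.

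**LEMMA A.5.** *If $\omega\ge\sqrt T$, then, for an absolute constant $C_0$,*
$$
\int|p_0-p_1|\le C_0\big(C_0\sqrt{Tk}/\omega\big)^k+C_0Te^{-\omega^2/2}.
$$

**Proof.** Define
$$
\Psi_y(a)=\prod_{t=1}^Tg_{\omega a}(y_t-a)=\prod_{t=1}^T\varphi(y_t-a)\{1+\eta\cos(\omega y_t)\}.
$$
In the second form, the oscillating factor does not involve $a$. By construction,
$$
z_0^Tp_0(y)-z_\pi^Tp_1(y)=2^{1-k}\sum_{j=0}^k(-1)^j\binom kj\Psi_y(j\pi/\omega).
$$
The sum is a $k$th difference. It equals $\pm(\pi/\omega)^k$ times an average of $\partial_a^k\Psi_y$, with weights that do not depend on $y$. Let $\mathrm{He}_k$ be the Hermite polynomial $\mathrm{He}_k(x)=E[(x+\mathrm iN)^k]$, $N\sim N(0,1)$. Then
$$
\partial_a^k\Psi_y(a)=T^{k/2}\,\mathrm{He}_k\big(\sqrt T(\bar y-a)\big)\Psi_y(a).
$$
Therefore
$$
\int|\partial_a^k\Psi_y(a)|\,dy=z_\theta^T\,T^{k/2}E\big|\mathrm{He}_k(\sqrt T\bar\xi)\big|,
$$
where $\theta=\omega a$ and $\bar\xi$ is the mean of $T$ independent draws from $g_\theta/z_\theta$.

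This density is at most $3\varphi$, so it is sub-Gaussian with an absolute constant. Its mean is at most $\omega e^{-\omega^2/2}\le T^{-1/2}$ in absolute value. Hence $\sqrt T\bar\xi$ has $L^k$ norm at most $C\sqrt k$, and $E|\mathrm{He}_k(\sqrt T\bar\xi)|\le(C\sqrt k)^k$. Finally, $|z_\theta^T-1|\le CTe^{-\omega^2/2}\le C$. Combining these bounds proves the lemma. □

### B. Proofs of Main Results

Write $\lambda=\lambda_{n,T}$. We always have $\lambda\ge\sqrt{T\log n}>1$. Moreover,
$$
\lambda\le\frac{\sqrt{T\log n}}{\log2}\ \text{ if }T\ge\log n,\qquad \lambda\le\frac{\log n}{\log2}\ \text{ if }T\le\log n. \tag{B.1}
$$

**Proof of Theorem 3.1 (upper bound):** By Chebyshev's inequality, $|Q_\epsilon|\le x_0$ on $\mathcal T$. So $Q_\epsilon$ is given by the formula in (8) with $F$ in place of $\hat F$. Fubini's theorem yields
$$
\ell(\hat Q_\epsilon,Q_\epsilon)\le\int_{-x_0}^{x_0}|\hat F(x)-F(x)|\,dx .
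$$
Also $E|\bar Y-\bar m|\le L(nT)^{-1/2}$. It thus suffices to bound $E|\hat F(x)-F(x)|$ and $E|\hat\sigma-\bar\sigma|$.

*Short panels.* For bounded $n$, the claim is trivial because $T$ is then bounded. So let $n$ be large and $T<\log n$. We have $pd\le2K$, $d\le1+4K/T$, and $K\le2\log n$. Hence
$$
\log\{(Cd)^{Cpd}\}\le CK\log\big(1+\sqrt{(\log n)/T}\big)\le Cc_0\log n+C\log\log n .
$$
For small $c_0$, this is at most $(\log n)/8$. Lemma A.3 then gives the bound $CK^{-r}+n^{-1/8}$, which is $O(\lambda^{-r})$ by (B.1).

*Long panels.* Fix $0<\kappa\le1/(2r+1)$. By (B.1), $e^{CK^2/T}\le Cn^\kappa$ if $c_0$ is small. By Lemmas A.4 and A.1(i), both mean squared errors are at most
$$
C\Big\{K^{-2r}+\frac1{nT}+n^{\kappa-1}K^{-2s}+\frac{n^{\kappa-1}}{KT}\Big\}. \tag{B.2}
$$
If $r\le3/2$, the third term is at most the first. If $r>3/2$, it is at most a constant times the fourth, because $K^2\ge cT$. If $K\ge n^\kappa$, the fourth term is at most $1/(nT)$. Otherwise it is at most $n^{\kappa-1}\le n^{-2r\kappa}\le K^{-2r}$. So (B.2) is $O(\lambda^{-2r}+(nT)^{-1})$. □

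**Proof of Theorem 3.1 (lower bound):** We use the two-point inequality
$$
E_0\,\ell(\tilde Q,Q_0)+E_1\,\ell(\tilde Q,Q_1)\ge\ell(Q_0,Q_1)(1-\mathrm{TV}),
$$
where TV is the total variation distance between the two laws of the sample. Drawing the effects from a prior can only lower the maximal risk. Fix a nondegenerate compact interval $I$ with $\Phi(I)$ in the interior of $\mathcal T$. For CDFs $F_0$ and $F_1$ uniformly close to $\Phi$,
$$
\ell(Q_0,Q_1)\ge\int_I|F_0-F_1|. \tag{B.3}
$$

Take $\omega=C_1\lambda$, with $C_1$ large, and $\eta=\omega^{1-r}/2$. Draw the units independently from $P_0$ or from $P_1$. We choose $k$ in two cases.

- If $T\ge\log n$, let $k=\lceil\log n\rceil\le2\log n$. Then $(C_0\sqrt{Tk}/\omega)^k\le(\sqrt2C_0/C_1)^{\log n}$.
- If $T<\log n$, let $k=\lceil2\lambda\rceil\le3\lambda$ and $\rho=\sqrt{(\log n)/T}>1$. Since $\lambda/T\ge\rho$, we have $C_0\sqrt{Tk}/\omega\le(\sqrt6C_0/C_1)(1+\rho)^{-1/2}$. Since $(1+\rho)^{\lambda}=n$, the $k$th power is at most $\sqrt6C_0/(C_1n)$.

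In both cases $\omega^2\ge C_1^2T\log n$. For large $C_1$, Lemma A.5 gives $\int|p_0-p_1|\le1/n$, so $\mathrm{TV}\le1/2$. Also $k\le\omega$, so the locations lie in $[0,\pi]$.

Under $P_j$, the error $\xi$ is symmetric, with variance $s_j^2=1+O(\eta\omega^2e^{-\omega^2/2})$. Set $\sigma_i=s_j$ for every $i$, and let $F_j$ be the CDF of $\xi/s_j$. Since $\eta\omega^{r-1}\le1$, Assumptions 3.1–3.3 hold for all $L$ exceeding a constant that depends only on $r$. Integrating by parts twice gives, uniformly in $x$,
$$
F_j(x)=\Phi(x)+(-1)^j\eta\,\omega^{-1}\varphi(x)\sin(\omega x)+O(\eta\omega^{-2}).
$$
The same expansion holds for the CDF of $\xi$. By (B.3), $\ell(Q_0,Q_1)\ge c\omega^{-r}$ and $\ell(s_0Q_0,s_1Q_1)\ge c\omega^{-r}$.

The minimax risk for $Q_\epsilon$ is therefore at least $c\lambda^{-r}$. Subtracting $\bar Y$ from an estimator of $\bar q$ gives an estimator of $s_jQ_j$. So the minimax risk for $\bar q$ is at least $c\lambda^{-r}-C(nT)^{-1/2}$.

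Next, let $m_i=0$ and $\sigma_i=1$, so that $\bar q=Q_\epsilon$. Compare the error densities $\varphi$ and $\varphi+c(nT)^{-1/2}\chi'''$, where $\chi\ne0$ is smooth and supported in $I$. The perturbation preserves the mass, the mean, and the variance. For small $c$, the $\chi^2$ divergence of one observation is at most $1/(4nT)$, so $\mathrm{TV}\le1/2$. By (B.3), both minimax risks are at least $c(nT)^{-1/2}$. The larger of the two lower bounds is at least a constant multiple of $\lambda^{-r}+(nT)^{-1/2}$. □

**Proof of Corollary 3.1:** By Theorem 3.1, the condition is $nT=O(\lambda^{2r})$. For $T<\log n$, both this condition and the stated one hold exactly when $n$ is bounded. For $T\ge\log n$, it reads $n=O(T^{r-1}\log^rn)$. For $r>1$, this is equivalent to $n=O(T^{r-1}\log^rT)$. □

**Proof of Theorem 3.2:** The distributions used in the lower bound above remain admissible. For the upper bound, we may assume that $T$ exceeds a large constant, since otherwise $n$ is bounded.

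Standardize each unit by the sample median and interquartile range of its first $\lfloor T/2\rfloor$ observations. Call the unit *good* if the empirical CDF of the corresponding errors is uniformly within $0.05$ of $F$. By the Dvoretzky–Kiefer–Wolfowitz inequality, this fails with probability at most $2e^{-c_1T}$, where $c_1>0$ is absolute.

We have $Q_\epsilon(0.7)-Q_\epsilon(0.3)\ge0.4/L$, and $|Q_\epsilon|\le3$ on $[0.2,0.8]$. So, conditional on the first half of the panel, the remaining standardized observations of a good unit follow (1) and satisfy Assumption 3.2 with $8L$ in place of $L$.

Apply the long-panel construction to these observations, and truncate each $\Xi_i(x)$ to $[-M,M]$, where $M=e^{c_1T/2}$. Choose $c_0$ so small that (B.2) applies with $\kappa\le c_1/4$. For a good unit, truncation does not increase the variance. It changes the mean by at most $E[\Xi_i^2]/M\le Cn^\kappa/M\le Ce^{-c_1T/4}$. The other units contribute at most $2(M+1)e^{-c_1T}$ to the expected absolute error. Both terms are $O(T^{-r})=O(\lambda^{-r})$, and the bound (B.2) completes the proof. □

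**Proof of Proposition 3.1:** Let $g=\mathbf 1_{[0,1)}-\frac13\mathbf 1_{[1/3,2/3)}$. Its jumps at the points $j/3$ are $(c_0',\dots,c_3')=(1,-\frac13,\frac13,-1)$. For $y_1\le y_2$,
$$
g(y_1)g(y_2)=-\sum_{j<k}c_j'c_k'\,\mathbf 1\{j/3\le y_1,\ y_2<k/3\}.
$$
Let $\Omega=\{(a,b):0\le a\le6,\ 3\le b\le9,\ b-a\ge1\}$. Changing variables in each of the six terms gives
$$
\int_\Omega g\Big(\frac{y_1-a}{b-a}\Big)g\Big(\frac{y_2-a}{b-a}\Big)\,da\,db=\int\mathbf 1\{y_1,y_2\in[a,b)\}\,\varpi(a,b)\,da\,db .
$$
Here $\varpi$ is supported on subintervals of $[0,9]$ of length at least $1/3$. It is the sum of a nonnegative term from $(j,k)=(1,2)$, the function
$$
\varpi_1(a,a+t)=\tfrac12\mathbf 1_\Omega(a,a+t)+\mathbf 1_\Omega(a,a+3t)-\tfrac12\mathbf 1_\Omega(a,a+3t/2),
$$
and the reflection $\varpi_1(9-b,9-a)$.

For each $a\in[0,6]$, the lengths allowed by $\Omega$ form an interval $[t_0,t_1]$ with $t_1\ge3t_0$. If this interval contains $3t/2$, it contains $t$ or $3t$. Hence $\varpi\ge0$.

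After normalization, the two sides of the identity are densities of model (1) with bounded random effects. The error density is proportional to $g$ on the left and uniform on the right. The two standardized quantile functions are piecewise linear and have different slopes on every piece. The two-point inequality with $\mathrm{TV}=0$ finishes the proof. □

**Proof of Theorem 4.1:** Eventually $n\le T^r$, so the panel is long. Choose $c_0$ so that $e^{CK^2/T}\le Cn^\kappa$ with $\kappa=(s-1)/(2r)$. Since $K\ge c\sqrt T$, Lemma A.4 gives $E[R_i^2]\le CT^{(s-1)/2-s}=o(1/T)$.

By (A.3) and Lemma A.1(iv), $Z_i$ equals
$$
\zeta(u_i)+\frac{f(x)}{\sigma_i}M_{(1,0)}+\frac{xf(x)}{2\sigma_i^2}M_{(0,1)}
$$
up to a mean-zero error with variance $o(1/T)$. Averaging over orderings does not increase the variances of the error terms. It turns the display into
$$
\frac1T\sum_t\psi_x(\epsilon_{it})-\frac{xf(x)}{2T(T-1)}\sum_{t\ne t'}\epsilon_{it}\epsilon_{it'},
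$$
whose last term has mean zero and variance $O(T^{-2})$. These bounds are uniform in $i$.

The bias is $O(K^{-r})$, and $nTK^{-2r}\le Cn/(T^{r-1}\log^rn)\to0$. Independence across units gives the expansion, and the central limit theorem gives asymptotic normality.

The same bounds show that $\sqrt T\{\tilde\Xi_i(x)-F(x)\}$ differs from $T^{-1/2}\sum_t\psi_x(\epsilon_{it})$ by $o(1)$ in $L^2$, uniformly in $i$. The squares of the latter variables are uniformly integrable, because they converge in distribution and in mean value. Hence $T$ times the sample variance of the $\tilde\Xi_i(x)$ converges in probability to $E[\psi_x^2]$. □

**Proof of Theorem 5.1:** Constant functions $m_i$ and $\sigma_i$ are allowed, so the lower bound follows from Theorem 3.1.

For the upper bound, let $\delta=n^{-1/(2\alpha)}$ and keep the $n'$ units with $\max_{t=1,2}|X_{it}-X_{i3}|\le\delta$. By Chebyshev's inequality, $n'\ge\sqrt n/(2L)$ except with probability $O(n^{-1/2})$. Apply the short-panel estimator to the first three periods of these units, with $p=1$ and $d=K=\lceil c_0\log n/\log\log n\rceil$.

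Condition on the covariates and the functions, and define
$$
Y^0_{it}=m_i(X_{i3})+\sigma_i(X_{i3})\epsilon_{it}.
$$
These variables follow model (1). Moreover, $Y_{i3}=Y^0_{i3}$ and $|Y_{it}-Y^0_{it}|\le L\delta(1+|\epsilon_{it}|)$ for $t=1,2$. Thus $h_{i,x}$ is the same for both arrays. Each monomial in $(Y_{i1},|Y_{i1}-Y_{i2}|,Y_{i3})$ that the estimator uses differs between the arrays by at most $\delta$ times a variable with $L^2$ norm at most $H=(CK)^{CK}$.

The proof of Lemma A.3 therefore applies with $\varepsilon=(n'^{-1/2}+\delta)^{1/2}$, and with $V_{i,jk}$ computed from $Y^0$. It gives
$$
E|\hat F(x)-F(x)|\le CK^{-r}+H\varepsilon .
$$
Here $\varepsilon$ is at most a constant times a fixed negative power of $n$, and $H\le n^{Cc_0+o(1)}$. For small $c_0$, the second term is negligible. Integrating over $x$ completes the proof. □
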